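# Identifying a Single Occurrence Regular Expression with Interleaving from Its Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for XML schema inference often replace a sample by a summary of the symbols that are adjacent in its strings or in their projections. Adjacent pairs determine a single occurrence regular expression, but this fails once interleaving is allowed. We ask how much must be recorded to determine an arbitrary *single occurrence regular expression with interleaving (ISORE)*. We prove that two ISOREs are equivalent if and only if, for every set of symbols, their projections onto that set have the same factors of length at most five, counting end markers. The nesting of repetition and interleaving is unrestricted. If both expressions have disjunction width at most $d$, then projections onto at most $d+3$ symbols are enough, hence four symbols in the absence of disjunction. Both five and $d+3$ are optimal. We also prove that two ISOREs are equivalent whenever they agree on the strings in which no symbol occurs more than twice. These results give certificates of descriptive generalization for the whole class.

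**Keywords:** XML · Regular expression · Interleaving · Projection · Language learning

## 1 Introduction

Inferring an XML schema comes down to inferring one regular expression for each element from the observed sequences of its children. Since the regular languages cannot be learned from positive data [6], the expressions have to be restricted. The usual restriction is that each symbol occurs once. Such an expression without interleaving, a SORE, is determined by its *single occurrence automaton* (SOA), which records first symbols, last symbols and adjacent pairs. This fact underlies the algorithms of Bex et al. [1] and the descriptive algorithms of Freydenberger and Kötzing [3].

Relax NG also offers interleaving. Zhang et al. [14] call the resulting single occurrence expressions ISOREs, and infer a subclass named ICHARE. Their algorithm GenICHARE adds two tools to the SOA. One is the relation $POR$, which records which symbols can precede which. The other is the function $PSubstring$, which projects strings onto a set of symbols. Their argument for descriptiveness compares two expressions through the SOA and through sets derived from $POR$. Other subclasses are inferred in [2,12], and learners with unrestricted ISOREs as hypotheses are proposed in [11,13].

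Pairs do not determine an ISORE, even when they are collected from all projections. For example, $(a\&b)^?$ and $a^?\&b^?$ have the same $POR$ and the same SOA in every projection. One can record longer factors, as in the inference of $k$-testable languages [4]. However, a repeated interleaving such as $((a\&b)^+\&c)^+$ does not show where its iterations end, and each further level of nesting might call for a longer window. So we ask: *is there one window length that, together with projection, tells all ISOREs apart, and how many symbols must a projection keep?*

The closest results that we know concern restricted classes. Ghelli, Colazzo and Sartiani [5] characterize conflict-free expressions by order, cardinality and co-occurrence constraints, but their expressions cannot repeat an interleaving. In process mining, ISOREs appear as process trees with unique activities, in which $?$ and $+$ are written with silent steps. Leemans, Fahland and van der Aalst [10] compare trees by their projections onto $k$ activities, and show that pairs suffice for a class of trees without silent steps. Leemans and Fahland [9] give graph abstractions that determine further classes under structural restrictions. Those classes contain loop operators that ISOREs lack, but they do not contain all ISOREs. Factors of projections are also the basis of the tier-based local languages of Heinz et al. [7].

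We answer the question for all ISOREs. The contributions are as follows.

1. An ISORE is determined, among ISOREs, by the factors of length at most five of its projections. For expressions of width at most $d$, only projections onto at most $d+3$ symbols are needed (Theorem 1).
2. The factors can be replaced by whole projected strings from a fixed list, each with at most four distinct symbols and length at most six. Without any projection, an ISORE is determined by its strings in which no symbol occurs more than twice (Theorem 1 and Corollary 1).
3. These bounds are optimal (Theorem 2). Factors of length three suffice when no interleaving is repeated, as in ICHAREs. In contrast, no fixed length suffices to decide inclusion between general ISOREs (Theorem 3).

Section 2 gives the definitions. Section 3 proves the identification theorem. Section 4 analyzes the bounds, and Sect. 5 concludes.

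## 2 Preliminaries

**Definition 1 (ISORE).** An ISORE is $\varepsilon$, or an expression built from symbols by disjunction $|$, concatenation $\cdot$, interleaving $\&$ and the unary operators $?$ and $+$, in which no symbol occurs twice. The language $L(E_1\&E_2)$ consists of all shuffles of a string of $E_1$ with a string of $E_2$. We write $E^*$ for $(E^+)^?$.

The set of symbols of $E$ is $sym(E)$. Each of them occurs in some string of $E$. We call $E$ *nullable* if $\varepsilon\in L(E)$. Subexpressions are called *nodes*, and $lca(x,y)$ is the lowest node containing the symbols $x$ and $y$.

**Definition 2 (Width).** A symbol has width 1, and $\varepsilon$ has width 0. Unary operators preserve width. The width of a concatenation or interleaving is the maximum of the widths of its operands. The width of a disjunction is their sum.

Thus the width is at most $|sym(E)|$. It is at most 1 if $|$ is not used.

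**Definition 3 (Projection).** For a set $P$ of symbols, $\pi_P(s)$ is the string $s$ with all symbols outside $P$ erased. This is $PSubstring(P,s)$ in [14].

Let $E_P$ be the ISORE obtained by replacing the symbols outside $P$ by $\varepsilon$ and simplifying, with $G|\varepsilon$ becoming $G^?$. Then $L(E_P)=\pi_P(L(E))$. This operation does not increase the width, and it preserves the operator at $lca(x,y)$ for distinct $x,y\in P$. If $N$ is a node of $E$ and $P\subseteq sym(N)$, then

$$L(N_P)\subseteq L(E_P)\subseteq L(N_P)^*. \tag{1}$$

For a string $w$, $POR(w)$ is the set of pairs $(x,y)$ such that an occurrence of $x$ precedes an occurrence of $y$ in $w$. We allow $x=y$. The union of these sets over $L(E)$ is $POR(E)$.

**Definition 4 (Grams and test strings).** A *$k$-gram* of a language $L$ is a factor of length at most $k$ of a string $src\cdot s\cdot snk$, where $s\in L$ and $src,snk$ are end markers. A *test string* is a string of length at most four, or a string of one of the shapes $cabab$, $ababc$, $cababe$, where $a,b,c,e$ are distinct symbols.

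The 2-grams of $L$ are the vertices and edges of its SOA.

**Definition 5 (Simple and basic strings).** A string of $E$ is *simple* if it is generated after all operators $+$ are removed from $E$. It is *basic* if it is simple, or is generated after one node $G^+$ is replaced by $GG$ and all other operators $+$ are removed.

A symbol occurs at most once in a simple string and at most twice in a basic string. Every simple (basic) string of $E_P$ is the projection of a simple (basic) string of $E$. The same holds for a node $N$ and the projection onto $sym(N)$.

**Lemma 1.** *Let $E$ be an ISORE.*

(a) *If $a$ occurs in $w\in L(E)$, then some subsequence of $w$ is a simple string of $E$ containing $a$.*

(b) *For $x,y\in sym(E)$, we have $(x,y)\in POR(E)$ if and only if $lca(x,y)$ is an interleaving, or is a concatenation with $x$ on the left, or lies below a $+$. In the first two cases a simple string has $x$ before $y$. In all three cases some basic string projects on $\{x,y\}$ to $xy$, or to $yxyx$ with $x\ne y$.*

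(c) *If $E$ is not nullable, it has a* key: *a set $B\subseteq sym(E)$, of size at most the width of $E$, such that every string of $E$ contains a symbol of $B$ and every simple string contains exactly one.*

(d) *If $c\in sym(E)$ and $c\notin L(E)$, then $c$ lies in one operand of a concatenation or interleaving whose other operand is not nullable.*

*Proof.* (a) In a derivation of $w$, keep one iteration of each $+$, retaining a chosen occurrence of $a$.

(b) Let $N=lca(x,y)$. If no $+$ lies above $N$, the strings of $E$ project on $sym(N)$ into $L(N)\cup\{\varepsilon\}$. This gives necessity. The first two cases clearly give a simple string with projection $xy$. Otherwise let $G^+$ lie above $N$. If $N$ is a symbol or a disjunction, then $G$ has simple strings with projections $x$ and $y$, and we concatenate them. If $N$ is a concatenation with $y$ on the left, we repeat a simple string with projection $yx$.

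(c) For a symbol $a$ take $\{a\}$, and for $G^+$ take a key of $G$. For a disjunction take the union of keys of the operands. For a concatenation or interleaving take a key of one non-nullable operand.

(d) Otherwise we derive $c$ by choosing $\varepsilon$ in all those other operands. ∎

Part (c) is a form of the fact that a minterm and a maxterm of a read-once function meet in one variable [8]. The next lemma follows the constraint view of [5].

**Lemma 2.** (a) *Let $H=H_1\circ H_2$, where $\circ$ is a binary operator. Let $w$ be a nonempty string over $sym(H)$, with projection $w_i$ on $sym(H_i)$. Suppose that $POR(w)\subseteq POR(H)$ and that $w_i\in L(H_i)^*$ for $i=1,2$. If $\circ$ is not $|$, suppose also that $w_i\neq\varepsilon$ whenever $H_i$ is not nullable. Then $w\in L(H)$.*

(b) *For every ISORE $G$, if $w\in L(G)^+$ and $POR(w)\subseteq POR(G)$, then $w\in L(G)$.*

*Proof.* We use simultaneous induction on the expression. In (a) we have $POR(w_i)\subseteq POR(H_i)$, so (b) gives $w_i\in L(H_i)\cup\{\varepsilon\}$. For a disjunction, the condition on $POR$ forces one $w_i$ to be empty. For the other operators the last hypothesis gives $w_i\in L(H_i)$, and for a concatenation the condition on $POR$ gives $w=w_1w_2$.

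Part (b) is immediate if $w=\varepsilon$, or if $G$ is a symbol or has the form $K^+$. It follows by induction for $K^?$, and from (a) for a binary operator. ∎

We call $G$ *loose* if it is nullable and each of its symbols is a string of $G$. Then $L(G)^+=sym(G)^*$, so $L(G)$ is closed under subsequences by Lemma 2(b).

**Definition 6 (Prime).** A *prime* of $G$ is a nonempty string of $L(G)^+$ that is not the concatenation of two nonempty strings of $L(G)^+$. A symbol is *open* in $G$ if it has a non-final occurrence in some prime of $G$.

Primes belong to $L(G)$, and every nonempty string of $L(G)^+$ is a product of primes. Both notions depend only on the nonempty strings of $L(G)^+$.

## 3 Identification of ISOREs

Throughout this section $d\ge1$ is fixed, and all expressions have width at most $d$. The difficult case is to prove $L(E)\subseteq L(H)^+$ from local information. The plan is as follows.

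1. By induction on the alphabet and Lemma 2, it is enough to show that every pair $(x,y)$ occurring in a prime of $E$ belongs to $POR(H)$.
2. For such a pair we look for a short string, in a small projection, that visibly cannot be cut between $x$ and $y$.
3. This search fails in only one configuration. There we find short strings for two pairs $(x,z)$ and $(z,y)$, and use the syntax tree of $H$ to obtain $(x,y)$.

### 3.1 Short Strings That Cannot Be Cut

A symbol $c$ *needs* a set $B$ in $G$, where $c\notin B$ and $|B|\le d$, if every string of $G$ containing $c$ contains a symbol of $B$. A string *violates* this need if it contains $c$ and no symbol of $B$. The need lies *within* $P$ if $B\cup\{c\}\subseteq P$. In that case no string of $L(G_P)^+$ violates it.

**Definition 7 (Knot).** A *knot* of $G$ is a pair $(P,s)$ with $P\subseteq sym(G)$ that satisfies two conditions.

1. The string $s$ is nonempty and is the projection on $P$ of a basic string of $G$.
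2. Whenever $s=s's''$ with $s',s''$ nonempty, one of $s',s''$ violates a need of $G$ within $P$.

A knot of a node of $G$ is also a knot of $G$. If $(P,s)$ is a knot of $G$, then $s$ is a prime of $G_P$. Hence, when a preimage of $s$ in $L(G)$ is factored into primes of $G$, one factor projects to the whole of $s$. In particular, *every non-final symbol of a knot of $G$ is open in $G$*.

**Lemma 3.** (a) *If $G$ is not nullable and a simple string has $x$ before $y$, then $G$ has a knot $(P,s)$ with $|P|\le d+2$, $|s|\le3$ and $x$ before $y$ in $s$.*

(b) *If $w\in L(G)$ contains a symbol $c\notin L(G)$, then $G$ has a knot $(Q,zz')$ with $|Q|\le d+1$, where $z,z'$ are distinct symbols of $w$ and $zz'$ is the projection of a simple string.*

*Proof.* (a) Let $B$ be a key of $G$, and project the simple string on $P=B\cup\{x,y\}$. The result has exactly one symbol of $B$. After any cut, one part has no symbol of $B$, although its symbols need $B$.

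(b) Let $B$ be a key of the non-nullable operand given by Lemma 1(d). Then $c$ needs $B$. A simple subsequence of $w$ containing $c$ has exactly one symbol $b\in B$. Its projection on $Q=B\cup\{c\}$ is $cb$ or $bc$, and the only cut isolates $c$. ∎

Let $G$ be a concatenation or interleaving with operands $G_1$ and $G_2$, in either order. We call $G_1$ *guarded* if $G_2$ is not nullable, or if $G$ is an interleaving and $G_2$ is not loose.

**Lemma 4.** (a) *Suppose that $G_1$ is guarded. There are a set $Q\subseteq sym(G_2)$ and strings $p,q$ over $Q$ such that $(A\cup Q,\,ptq)$ is a knot of $G$ whenever $A\subseteq sym(G_1)$ and $t\neq\varepsilon$ is the projection on $A$ of a basic string of $G_1$. Either $|pq|=1$ and $|Q|\le d$, or $p,q$ are distinct symbols and $|Q|\le d+1$. Moreover, $q=\varepsilon$ only if $G=G_2\cdot G_1$.*

(b) *Suppose that $G_1$ is not guarded. Let $w$ be a prime of $G$ whose projection $u$ on $sym(G_1)$ is nonempty. Then $u$ is a prime of $G_1$. If $G_1$ is nullable, the last symbol of $w$ belongs to $G_1$.*

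*Proof.* (a) If $G_2$ is not nullable, let $Q$ be a key of $G_2$, and let the symbol $b$ be the projection on $Q$ of a simple string of $G_2$. Use $bt$ if $G=G_2\cdot G_1$, and $tb$ otherwise. Every symbol of $A$ needs $Q$, so this is a knot.

If $G_2$ is nullable, then $G$ is an interleaving and some symbol of $G_2$ is not in $L(G_2)$. Take $(Q,zz')$ from Lemma 3(b) and use $ztz'$. Every cut separates $z$ from $z'$, so one part violates a need within $Q$.

(b) Here $G_2$ is nullable, and it is loose if $G$ is an interleaving. Let $v$ be the projection of $w$ on $sym(G_2)$. Suppose $u=u'u''$ with $u',u''\in L(G_1)^+$ nonempty. Both lie in $L(G_1)$ by Lemma 2(b). Cut $w$ directly after the last symbol of $u'$. For a concatenation, $v$ lies wholly on one side of the cut. For an interleaving, both parts of $v$ lie in $L(G_2)$. In either case both parts of $w$ lie in $L(G)$, a contradiction.

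Now let $G_1$ be nullable, and suppose that $w$ ends in a symbol of $G_2$. For a concatenation, $w=uv$ splits into two nonempty strings of $G$. For an interleaving, the last symbol can be split off. Both are impossible for a prime. ∎

**Lemma 5.** *If $x$ is open in $G$, then $G$ has a knot $(P,s)$ with $|P|\le d+2$ and $|s|\le3$ in which $x$ has a non-final occurrence.*

*Proof.* We use induction on $G$. Fix a non-final occurrence of $x$ in a prime $w$. Then $G$ is not a symbol. If the top operator is unary or a disjunction, $w$ is a prime of an operand and induction applies. Otherwise let $G_1$ be the operand containing $x$, let $G_2$ be the other one, and let $u$ be the projection of $w$ on $sym(G_1)$.

1. *$G_1$ is guarded.* Apply Lemma 4(a). If $q\ne\varepsilon$, take $t=x$. If $q=\varepsilon$, then $G=G_2\cdot G_1$ and $|Q|\le d$, and some symbol $z$ follows $x$ in $u$. By Lemma 1(b), either a simple string of $G_1$ has $x$ before $z$, or $x$ lies below a $+$ of $G_1$. Take $t=xz$ or $t=xx$, respectively.

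2. *$G_1$ is not guarded.* Then $u$ is a prime of $G_1$. If the occurrence of $x$ is non-final in $u$, induction applies. Otherwise $w$ ends in a symbol $z$ of $G_2$. By Lemma 4(b), $G_1$ is not nullable, and so neither is $G$. By Lemma 1(b), a simple string of $G$ has $x$ before $z$. Apply Lemma 3(a). ∎

**Lemma 6.** *Let $K$ be an ISORE, and let $zz'$ be a prime of some projection $K_Q$, with $z\ne z'$. If $lca(x,z)$ is an interleaving, then $x$ is open in $K$.*

*Proof.* Let $M=lca(x,z)$, with operands $M_x$ containing $x$ and $M_z$ containing $z$. Each of the following cases gives a knot in which $x$ is non-final.

1. $M_z$ is not loose. Then $M_x$ is guarded in $M$, and we use Lemma 4(a) with $t=x$.
2. $M_x$ is not nullable. We use Lemma 3(a) for $M$, with $x$ before $z$.
3. $M$ is contained in an operand of a concatenation or interleaving whose other operand is not nullable. We use Lemma 4(a) with $t=xz$.

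Suppose that none of them holds. Then $z\in L(M)\subseteq L(K)$. Also, $L(K)$ is closed under erasing $z$, because $M_z$ is loose. So $z$ and $z'$ both lie in $L(K_Q)$, and $zz'$ is not a prime. ∎

**Definition 8 (Witness).** A *witness* for $(x,y)$ is a knot $(P,s)$ such that $|P|\le d+3$, the string $s$ is a test string, and one of the following holds.

1. $|s|\le3$ and $(x,y)\in POR(s)$.
2. $s=\alpha xy\beta$ with $|\alpha|,|\beta|\le2$.

**Lemma 7.** *Let $w$ be a prime of $G$, and let $(x,y)\in POR(w)$. Then one of the following holds.*

(i) *The pair $(x,y)$ has a witness in $G$.*

(ii) *Some node $G_1$ contains $x$ but not $y$, and $x$ is not open in $G_1$. Moreover, $G_1$ has a knot $(Q,zz')$ with $z\neq z'$ such that both $(x,z)$ and $(z,y)$ have witnesses in $G$.*

*Proof.* We use induction on $G$. Both alternatives pass from a node to the whole expression. As in Lemma 5, we may assume that $G$ is a concatenation or interleaving. Let $G_1$ be the operand containing $x$, and let $G_2$ be the other one. Let $u$ and $v$ be the corresponding projections of $w$. There are four cases.

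**1. $y\in sym(G_1)$.** If $G_1$ is not guarded, then $u$ is a prime of $G_1$ and induction applies. If $G_1$ is guarded, apply Lemma 4(a) to the string $t\in\{xy,yxyx\}$ given by Lemma 1(b). The resulting knot is a witness. This argument gives a witness for *every* pair in $POR(G_1)$ when $G_1$ is guarded.

**2. $y\in sym(G_2)$, and $G$ is not nullable.** Lemmas 1(b) and 3(a) give a witness.

In the remaining cases $y\in sym(G_2)$ and both operands are nullable. Then $u$ and $v$ are nonempty strings of $G$. Since $w$ is a prime, $G$ must be an interleaving.

**3. $x$ is open in $G_1$, or $y$ has a non-initial occurrence in a prime of $G_2$.** The two possibilities are mirror images, so assume the first. Lemma 5 gives a knot $(P,\alpha x\beta)$ of $G_1$ with $\beta\neq\varepsilon$. Insert a simple string of $G_2$ containing $y$ into the underlying basic string, directly after this occurrence of $x$. The projection on $P\cup\{y\}$ is $\alpha xy\beta$. Every cut of this string into nonempty parts induces such a cut of $\alpha x\beta$, so one part violates a need within $P$. The string has length at most four and $|P\cup\{y\}|\le d+3$. Hence we have a witness.

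**4. Neither possibility in case 3 holds.** Fix an occurrence of $x$ before an occurrence of $y$ in $w$. Factor $u$ into primes of $G_1$ and $v$ into primes of $G_2$. The chosen $x$ ends its factor, and the chosen $y$ begins its factor.

Every gap between consecutive symbols of $w$ is crossed by one of these factors, meaning that the factor has symbols on both sides. Otherwise, by Lemma 2(b) and nullability, the gap would cut $u$ into two strings of $G_1$ and $v$ into two strings of $G_2$. It would then cut $w$ into two strings of $G$.

No factor of $u$ crosses the gap directly after $x$, so a factor of $v$ does. Thus $G_2$ has a prime of length at least two and is not loose. Therefore $G_1$ is guarded.

No factor of $v$ crosses the gap directly before $y$, so a factor $r$ of $u$ does. Since $x$ ends its own factor, $r$ lies wholly after $x$. As $r$ is a prime of length at least two, it contains a symbol that is not in $L(G_1)$. Lemma 3(b) gives a knot $(Q,zz')$ of $G_1$ with $z$ occurring in $r$. Then $(x,z)\in POR(G_1)$, and this pair has a witness by case 1. Finally, $(Q\cup\{y\},\,zyz')$ is a witness for $(z,y)$, by the insertion argument of case 3. So (ii) holds. ∎

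### 3.2 The Identification Theorem

**Theorem 1.** *For ISOREs $E$ and $F$ of width at most $d$, each of the following conditions is equivalent to $L(E)=L(F)$.*

(A) *For every $P$ with $|P|\le d+3$, the languages $L(E_P)$ and $L(F_P)$ have the same 5-grams.*

(B) *For every $P$ with $|P|\le d+3$, the languages $L(E_P)$ and $L(F_P)$ contain the same test strings.*

(C) *Every basic string of $E$ is in $L(F)$, and every basic string of $F$ is in $L(E)$.*

*Proof.* All three conditions are clearly necessary. Assume that one of them holds.

**Step 1. $E$ and $F$ have the same symbols, needs, nullability and $POR$.**

Each condition has the following consequence.

> (∗) Let $|P|\le d+3$ and $|s|\le3$. If $s$ is the projection on $P$ of a basic string of one expression, then $s$ is the projection on $P$ of a string of the other.

Taking $P=\{a\}$ shows that the symbols agree. By Lemma 1(a), a symbol $c$ fails to need $B$ exactly when $c$ is the projection on $B\cup\{c\}$ of a simple string. So the needs agree by (∗). If one expression is nullable, then $\varepsilon$ is a simple string of it. By (∗) the other cannot have a key, so it is nullable too.

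If $(x,y)\in POR(E)$, then Lemma 1(b) gives a projected basic string $xy$ or $yxyx$. Under (B) or (C), this string lies in $L(F_{\{x,y\}})$. Under (A), some string of $L(F_{\{x,y\}})$ begins with it. Hence $(x,y)\in POR(F)$. The converse is symmetric.

**Step 2. Suppose that $L(F)$ and $L(H)^+$ have the same nonempty strings. Then every pair with a witness in $E$ belongs to $POR(H)$.**

Let $(P,s)$ be a witness for $(x,y)$, and suppose $(x,y)\notin POR(H)$. Whenever $x$ precedes $y$ in a string of $F$, the two occurrences lie in different iterations of $H$. So the string can be cut between them into two strings of $F$. The same is then true of $F_P$. By Step 1, the resulting parts violate no need of $E$ within $P$.

If (B) or (C) holds, or if $|s|\le3$, then $s\in L(F_P)$. Cutting $s$ contradicts the definition of a knot.

It remains to treat (A) with $s=\alpha xy\beta$ and $|\alpha|,|\beta|\le2$. One of $\alpha x$ and $y\beta$ violates a need within $P$. Suppose it is $\alpha x$. Since $src\cdot\alpha xy$ is a 5-gram of $L(E_P)$, some string of $F_P$ begins with $\alpha xy$. Cutting it between $x$ and $y$ gives $\alpha x\in L(F_P)$, a contradiction. For $y\beta$ we use the 5-gram $xy\beta\cdot snk$.

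**Step 3. Reduction to pairs.**

We use induction on $n=|sym(E)|$. For $n\le1$, the language is determined by its symbols, nullability and $POR$. Let $n\ge2$. Each of (A), (B) and (C) passes from $E,F$ to $E_A,F_A$. By induction,

$$L(E_A)=L(F_A)\quad\text{for every }A\subsetneq sym(E). \tag{2}$$

By symmetry it suffices to show that every nonempty string of $E$ lies in $L(F)$. Let $H=H_1\circ H_2$ be the topmost binary node of $F$. We claim that

$$w\in L(E),\quad w\ne\varepsilon,\quad POR(w)\subseteq POR(H)\quad\Longrightarrow\quad w\in L(H). \tag{3}$$

By (2) and (1), the projection of $w$ on $sym(H_i)$ lies in $L(H_i)^*$. Suppose that $\circ$ is not $|$ and that $H_i$ is not nullable. Every symbol of the other operand needs a key of $H_i$ in $F$, and hence in $E$. So the nonempty string $w$ contains a symbol of $H_i$. Lemma 2(a) now gives (3).

If no $+$ lies above $H$, then $POR(E)=POR(F)=POR(H)$, and (3) finishes the proof.

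**Step 4. A $+$ lies above $H$.**

Now $L(F)$ and $L(H)^+$ have the same nonempty strings. It suffices to show that every prime $w$ of $E$ lies in $L(H)$. By (3), we only have to exclude a pair $(x,y)\in POR(w)\setminus POR(H)$.

Such a pair has no witness in $E$, by Step 2. So Lemma 7(ii) applies to $E$ and gives a node $G_1$ and a knot $(Q,zz')$. By Step 2 again,

$$(x,z),\ (z,y)\in POR(H).$$

Let $N$ be $lca(x,y)$ in $H$, with operands $N_x$ containing $x$ and $N_y$ containing $y$. By Lemma 1(b), no $+$ of $H$ lies above $N$, and $N$ is a disjunction or the concatenation $N_y\cdot N_x$. So no symbol of $N_x$ precedes a symbol of $N_y$ in a string of $H$. The pair $(z,y)$ therefore excludes $z$ from $N_x$, and the pair $(x,z)$ excludes it from $N_y$.

It follows that $lca(x,z)=lca(y,z)$ in $H$. This node lies above $N$, so it lies below no $+$ of $H$. Both orders occur between its operands, so it is an interleaving.

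Put $A=sym(G_1)$ and $K=H_A$. Since $y\notin A$, equation (2) applies. Together with (1), it shows that $L(K)^+$ and $L(G_1)^+$ have the same nonempty strings. Hence $zz'$ is a prime of $K_Q$, and $x$ is not open in $K$. But $lca(x,z)$ is still an interleaving in $K$. This contradicts Lemma 6. ∎

Taking $d$ to be the size of the alphabet covers all ISOREs.

**Corollary 1.** *Two inequivalent ISOREs over $n$ symbols differ on a string in which no symbol occurs more than twice. In particular, they differ on a string of length at most $2n$.*

*Proof.* Condition (C) fails, so they differ on a basic string. ∎

Recall that $E$ is *descriptive* for a sample $S\subseteq L(E)$ in a class if no $F$ in the class satisfies $S\subseteq L(F)\subsetneq L(E)$ [3]. Fix an alphabet of $n$ symbols. Let $T_d(S)$ be the set of pairs $(P,g)$ such that $|P|\le d+3$ and $g$ is a 5-gram of $\pi_P(S)$. Like the SOA, this table can be updated one string at a time.

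**Corollary 2.** *Let $E$ be an ISORE of width at most $d$, and let $S\subseteq L(E)$.*

(a) *If $T_d(S)=T_d(L(E))$, then $E$ is descriptive for $S$ among ISOREs of width at most $d$. Up to equivalence, it is the only one of them with this table.*

(b) *If $S$ contains the basic strings of $E$, then $E$ is descriptive for $S$ among all ISOREs.*

(c) *For fixed $d$, some sample of $O(n^{d+3})$ strings satisfies the hypothesis of (a). Every strictly increasing chain of languages of ISOREs of width at most $d$ has length $O(n^{d+3})$.*

*Proof.* Suppose $S\subseteq L(F)\subseteq L(E)$. In (a) the three tables coincide, so condition (A) holds. The same condition gives uniqueness. In (b) condition (C) holds, and we apply Theorem 1 with width bound $n$. For (c), a table has $O(n^{d+3})$ possible entries, and one string accounts for each entry that is present. By Theorem 1, each strict inclusion adds an entry. ∎

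## 4 Analysis of the Bounds

### 4.1 Optimality

**Theorem 2.** *For every $d\ge1$ the following hold for ISOREs of width at most $d$.*

1. *The complete languages of all projections onto at most $d+2$ symbols do not determine the language of the expression.*
2. *The 4-grams of all projections, of any size, do not determine it.*
3. *None of the shapes $cabab$, $ababc$, $cababe$ can be omitted from condition (B).*
4. *The bounds "twice" and $2n$ in Corollary 1 are attained.*

*Proof.* Let $Y=(c^*\,\&\,(e_1|\cdots|e_d)^+)^?$. It accepts exactly the strings over its symbols that contain some $e_i$ if they contain $c$. Put

$$E=\big((a^+b^+)^?\ \&\ Y\big)^+,\qquad F=(a^+b^+)^*\ \&\ Y.$$

Both expressions have width $d$ and $d+3$ symbols. Call a string of $(a^+b^+)^?\&Y$ a *block*. Call an occurrence of $ba$ in the projection on $\{a,b\}$ a *descent*.

Since $L(F)$ contains all blocks and is closed under concatenation, $L(E)\subseteq L(F)$. The string $cababe_1$ lies in $L(F)$. It is not in $L(E)$, because the block containing $c$ would also contain $e_1$, and hence a descent.

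A string of $F$ without a descent is a block. A string of $F$ without $c$ can be cut into blocks at its descents. So every string of $L(F)\setminus L(E)$ contains $c$, some $e_i$ and the subsequence $abab$. In particular, it has length at least six.

*All proper projections agree.* If $P$ omits $a$ or $b$, then $(a^+b^+)^?$ and $(a^+b^+)^*$ have the same projection, so $L(E_P)=L(F_P)^+=L(F_P)$. If $P$ omits $c$ or some $e_i$, then $Y_P$ accepts every string over its symbols. Every string of $F_P$ can then be cut at its descents into projected blocks. This proves part 1, and part 3 for the shape $cababe$.

*The 4-grams of $L(E)$ and $L(F)$ agree.* We check that each 4-gram of $L(F)$ occurs in $L(E)$.

- A gram with both markers comes from a string of length at most two, on which $E$ and $F$ agree.
- Consider $src\cdot g$ with $|g|\le3$. If $g$ has no descent, then $ge_1$ or $gbe_1$ is a block. Otherwise $g=aba$, which is a prefix of $abab$. Grams ending in $snk$ are symmetric.
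- Consider a gram $g$ without markers. If it has no descent, then $agbe_1$ is a block. If it has one descent, cut there to get $g=g'g''$. Then $e_1ag'$ and $g''be_1$ are blocks. If it has two descents, then $g=baba$, which is a factor of $ababab$.

Together with the agreement of proper projections, this proves part 2.

Next compare $(ca^+b^+)^+$ with $(c(a^+b^+)^+)^+$. Their proper projections agree. Every string in the difference has $cabab$ as a subsequence, so $cabab$ is the only test string that separates them. The mirror images treat the shape $ababc$. This completes part 3.

For part 4, compare $a_1\cdots a_n$ with $(a_1\cdots a_n)^+$. ∎

### 4.2 Comparison with ICHAREs and with Inclusion

Call an ISORE *flat* if no interleaving lies below a $+$. All SOREs and ICHAREs are flat. Write $E\le_k F$ if, for every $P$, each $k$-gram of $L(E_P)$ is a $k$-gram of $L(F_P)$.

The first part of the next theorem is essentially the constraint argument of [5], stated in terms of grams. The second part shows that this one-sided argument cannot give Theorem 1.

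**Theorem 3.**

1. *If $E$ is an ISORE and $F$ is a flat ISORE, then $E\le_3F$ implies $L(E)\subseteq L(F)$. The 2-grams of all projections do not determine a flat ISORE.*
2. *For every $k$ there are ISOREs $E,F$ of width 1 with $L(E)\not\subseteq L(F)$, although $E\le_kF$ and $L(E_P)\subseteq L(F_P)$ for all $P$ with $|P|\le k$.*

*Proof.* 1. Assume $E\le_3F$. The grams of length at most two show that $sym(E)\subseteq sym(F)$, that $POR(E)\subseteq POR(F)$, and that $F$ is nullable if $E$ is. By Lemma 1(a), the grams $src\cdot c\cdot snk$ show that strings of $E$ respect every need of $F$, with no bound on its size.

We use induction on $|sym(F)|$. If $F$ has no interleaving, then $L(F)$ is the language of its SOA [1], and the claim follows. Otherwise no $+$ lies above the topmost binary node $H_1\circ H_2$ of $F$. By induction, $L(E)$ projects on $sym(H_i)$ into $L(H_i)\cup\{\varepsilon\}$. Lemma 2(a) now applies as in the proof of (3).

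The second assertion is shown by $(a\&b)^?$ and $a^?\&b^?$.

2. Take $m\ge\max(k,2)$, and let $E$ be the single string

$$w=a_1\,x\,(a_2b_1)(a_3b_2)\cdots(a_mb_{m-1})\,y\,b_m .$$

Let $F=\big((y^?x^?)\ \&\ (a_1b_1)^?\ \&\cdots\&\ (a_mb_m)^?\big)^+$. A derivation of $w$ in $F$ must end an iteration between $x$ and $y$. Every such cut separates some $a_i$ from $b_i$, so $w\notin L(F)$.

Erasing $x$ or $y$ from $w$ gives a string of $F$. Also, for each $i$ some gap between $x$ and $y$ separates only the pair $a_i,b_i$. A cut there becomes legal in any projection that omits $a_i$ or $b_i$. Thus inclusion holds in all proper projections. Finally, a $k$-gram of $w$ omits $x$ or $y$, so it survives when that symbol is erased. Hence $E\le_kF$. ∎

Table 1 collects the gram lengths.

**Table 1.** Gram lengths that suffice for equivalence and for inclusion within each class

| Class | Grams taken from | Equivalence | Inclusion |
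|---|---|---|---|
| SORE [1] | the language itself | 2 | 2 |
| Flat ISORE (contains ICHARE) | all projections | 3, optimal | 3, optimal |
| ISORE | all projections | 5, optimal | no fixed length |

## 5 Conclusion and Future Work

Projection, which GenICHARE uses to repair a strongly connected component, is enough to identify every ISORE once the SOA is replaced by the set of 5-grams. The length five is optimal and does not depend on the nesting of operators. The number of symbols that a projection must keep depends only on disjunction: it is exactly $d+3$ for width at most $d$. The same proof shows that strings with at most two occurrences of each symbol separate all inequivalent ISOREs.

These results say what information determines an expression. We have not given an efficient procedure that constructs the expression from its table, nor treated samples whose table is incomplete. Another question is whether a fixed gram length still suffices when the binary loop $E(FE)^*$ of process trees is added as an operator.

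## References

1. Bex, G.J., Neven, F., Schwentick, T., Vansummeren, S.: Inference of concise regular expressions and DTDs. ACM Trans. Database Syst. **35**(2) (2010)
2. Dong, C., Li, Y., Chen, H.: Learning restricted regular expressions with interleaving. arXiv:1904.13164 (2019)
3. Freydenberger, D.D., Kötzing, T.: Fast learning of restricted regular expressions and DTDs. Theory Comput. Syst. **57**(4), 1114–1158 (2015)
4. García, P., Vidal, E.: Inference of k-testable languages in the strict sense and application to syntactic pattern recognition. IEEE Trans. Pattern Anal. Mach. Intell. **12**(9), 920–925 (1990)
5. Ghelli, G., Colazzo, D., Sartiani, C.: Efficient inclusion for a class of XML types with interleaving and counting. In: DBPL 2007, pp. 231–245. Journal version in Inf. Syst. **34**(7), 643–656 (2009)
6. Gold, E.M.: Language identification in the limit. Inf. Control **10**(5), 447–474 (1967)
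7. Heinz, J., Rawal, C., Tanner, H.G.: Tier-based strictly local constraints for phonology. In: ACL 2011, pp. 58–64 (2011)
8. Karchmer, M., Linial, N., Newman, I., Saks, M., Wigderson, A.: Combinatorial characterization of read-once formulae. Discrete Math. **114**, 275–282 (1993)
9. Leemans, S.J.J., Fahland, D.: Information-preserving abstractions of event data in process mining. Knowl. Inf. Syst. (2019). https://doi.org/10.1007/s10115-019-01376-9
10. Leemans, S.J.J., Fahland, D., van der Aalst, W.M.P.: Scalable process discovery and conformance checking. Softw. Syst. Model. **17**(2), 599–631 (2018)
11. Li, Y., et al.: An effective algorithm for learning single occurrence regular expressions with interleaving. arXiv:1906.02074 (2019)
12. Peng, F., Chen, H.: Discovering restricted regular expressions with interleaving. In: APWeb 2015. LNCS, vol. 9313, pp. 104–115. Springer (2015)
13. Ye, R., et al.: A noise-tolerant differentiable learning approach for single occurrence regular expression with interleaving. arXiv:2212.00373 (2022)
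14. Zhang, X., Li, Y., Cui, F., Dong, C., Chen, H.: Inference of a concise regular expression considering interleaving from XML documents. In: PAKDD 2018. LNAI, vol. 10938, pp. 389–401. Springer (2018)
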